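# Linear Width is Sufficient for Set Representation with Differentiable Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSets represents a function of $N$ unordered vectors in $\mathbb R^D$ by embedding each vector in $\mathbb R^L$, adding the embeddings, and decoding the sum. Wang et al. proved that polynomial $L$ suffices for exact representation, and $L=O(ND)$ is now known to be enough. These results guarantee only a continuous decoder. With smooth embedding layers such as theirs, a $C^1$ decoder already requires $L\ge\binom{N+D}{D}-1$, even for polynomial targets. We introduce a rough embedding layer, linear + tent activation (LT), that avoids this exponential cost. For every finite $k$, width $6kND$ gives every locally Lipschitz set function an exact representation with a $C^k$ decoder, and no continuous embedding layer does so below width $kND$. For $C^\infty$ targets and decoders, the minimal width is exactly $\binom{N+D}{D}-1$, even if the embedding layer may be discontinuous. The construction extends to Hölder targets, equivariant functions and complex features.

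## 1 Introduction

Point clouds, particle jets and the neighborhoods aggregated by a graph neural network are unordered collections of vectors. The standard architecture for such data is DeepSets (Zaheer et al., 2017). Given $x^{(1)},\dots,x^{(N)}\in\mathbb R^D$, stacked as the rows of a matrix $X$, it computes

$$f(X)=\rho(\Phi(X)),\qquad \Phi(X)=\sum_{i=1}^N\phi(x^{(i)}),\tag{1}$$

with an embedding layer $\phi:\mathbb R^D\to\mathbb R^L$ and a decoder $\rho:\mathbb R^L\to\mathbb R$. The decoder sees only $L$ numbers, so one asks how large the width $L$ has to be.

For $D=1$, width $N$ is necessary and sufficient for continuous $f,\phi,\rho$ (Wagstaff et al., 2019). For $D>1$, the main theorem of Wang et al. (2024) represents every continuous set function with a continuous decoder. It uses $L\le N^5D^2$ for a linear layer followed by powers (LP), and $L\le N^4D^2$ for a linear layer followed by exponentials (LE). Dym & Gortler (2024) and Amir et al. (2023) obtain an injective $\Phi$ with $L=2ND+1$, and Syed et al. (2026) show that $L\ge D(N-1)$ is necessary. This settles the order of the width for continuous decoders.

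Much less is known beyond continuity. Wang et al. were responding to the exponential lower bound of Zweig & Bruna (2022) for complex analytic networks. They avoid that bound by asking nothing of $\rho$ except continuity, and they leave the complexity of $\rho$ open. To our knowledge, the only earlier construction with differentiable decoders pools all monomials of degree at most $N$, so its width is exponential in $\min\{N,D\}$. We therefore ask: *how much smoothness of the decoder is compatible with polynomial width?*

**Table 1.** Exact representation of set functions with $D>1$.

| Work | Width $L$ | Targets | Decoder |
|---|---|---|---|
| Wang et al. | $N^4D^2$ suffices | continuous | continuous |
| Dym & Gortler; Amir et al. | $2ND+1$ suffices | continuous, compact domain | continuous |
| Weyl; Schwarz | $\binom{N+D}{D}-1$ suffices | $C^\infty$ | $C^\infty$ |
| This paper | minimum in $[kND,\,6kND]$ | locally Lipschitz | $C^k$ |
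| This paper | minimum equals $\binom{N+D}{D}-1$ | $C^\infty$ | $C^\infty$ |

**Our Contribution.** Every finite order of smoothness is available at width linear in $ND$, and infinite smoothness is not.

- For $C^k$ decoders and locally Lipschitz targets, the minimal width is $\Theta(kND)$, with absolute constants. The upper bound holds on all of $\mathbb R^{N\times D}$ and uses a linear layer followed by channel-wise activations.
- For $C^\infty$ decoders and targets, pooling all monomials is exactly optimal among all embedding layers.

For $k=1$ and polynomial targets, the first result reduces the width from exponential, which is unavoidable for LP and LE, to $6ND$.

**Practical Implications.** Our $C^k$ decoders are insensitive to errors in the pooled vector: on bounded inputs, a perturbation of size $\eta$ changes the output by $o(\eta^k)$. The price is a rough embedding layer, and we prove that this price must be paid.

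## 2 Preliminaries

### 2.1 Notations and Problem Setup

Unless stated otherwise, $N\ge2$, $D\ge1$ and $k\ge1$ are integers. The norm $\|\cdot\|$ of a vector or matrix is its largest absolute entry. With $\Pi(N)$ the set of permutation matrices, put

$$d_\Pi(X,Y)=\min_{P\in\Pi(N)}\|X-PY\|.$$

A *set function* is a map $f:\mathbb R^{N\times D}\to\mathbb R$ with $f(PX)=f(X)$ for all $P\in\Pi(N)$. Repeated elements are allowed. Given $\phi$, a *decoder for $f$* is a function $\rho:\mathbb R^L\to\mathbb R$ for which (1) holds at every $X$. "Locally Hölder" means Hölder on each bounded set. A locally $\lambda$-Hölder set function thus satisfies $|f(X)-f(Y)|\le C\,d_\Pi(X,Y)^\lambda$ on bounded sets.

We write

$$v(x)=(x^\alpha)_{1\le|\alpha|\le N}\in\mathbb R^M,\qquad M=\binom{N+D}{D}-1.$$

The coordinates of $\sum_i v(x^{(i)})$ are called the *power sums*.

### 2.2 Smooth Decoders at Exponential Width

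The power sums generate the ring of polynomial set functions (Weyl, 1939). Combined with the theorem of Schwarz (1975) on smooth invariants, this gives the following.

**Theorem 2.1 (Weyl, Schwarz).** For $\phi=v$, every $C^\infty$ set function has a $C^\infty$ decoder.

We will use two other classical results. The first is the case of Whitney's extension theorem in which all prescribed derivatives are zero.

**Lemma 2.2 (Whitney, 1934).** Let $\mathcal Z\subset\mathbb R^L$ be closed and let $\rho_0:\mathcal Z\to\mathbb R$. Suppose $|\rho_0(z)-\rho_0(z')|=o(\|z-z'\|^k)$ as $\|z-z'\|\to0$, uniformly on compact subsets of $\mathcal Z$. Then $\rho_0$ extends to a $C^k$ function on $\mathbb R^L$ whose derivatives of orders $1,\dots,k$ vanish on $\mathcal Z$.

**Lemma 2.3 (Sard, 1942).** Let $U\subset\mathbb R^d$ be open and let $g:U\to\mathbb R^D$ be $C^r$, with $r\ge\max\{1,d-D+1\}$. The set of points where the derivative of $g$ is not surjective has Lebesgue-null image.

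### 2.3 Curse of Smooth Embedding Layers

If $\phi$ is differentiable at even one point $x_0$, then the Lipschitz function $f(X)=\max_i x^{(i)}_1$ has no $C^1$ decoder at any width. Indeed, moving two of $N$ copies of $x_0$ to $x_0\pm he_1$ changes $f$ by $h$ and $\Phi$ by $o(h)$. This is the argument of Amir et al. (2023, Proposition 5.1).

For polynomial targets a $C^1$ decoder is possible, but a smooth layer then needs the full width of Theorem 2.1.

**Proposition 2.4 (Smooth Layers).** Let $N\ge1$. Let $\psi$ be an $\mathbb R^L$-valued $C^N$ map near $x_0\in\mathbb R^D$, and let $F:\mathbb R^L\to\mathbb R^M$ be $C^1$. If

$$F\Big(\sum_i\psi(x^{(i)})\Big)=\sum_i v(x^{(i)})+o\big(\max_i\|x^{(i)}-x_0\|^N\big)$$

as all $x^{(i)}\to x_0$, then $L\ge M$.

The proof is in Appendix D. In particular, LP, LE and layers with analytic activations need $L\ge M$ to give every power sum a $C^1$ decoder.

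## 3 Main Results

Let $\Lambda(u)=\max\{0,1-|u|\}$. A *tent activation* of exponent $\theta\in(0,1]$ is a function

$$\sigma(u)=\frac12|u|^\theta+\frac12\sum_{\nu\ge0}\frac{2^{-\nu\theta}}{(\nu+1)(\nu+2)}\sum_{j\in\mathbb Z}\xi_{\nu,j}\,\Lambda(2^\nu u-j),\qquad \xi_{\nu,j}\in[0,1].\tag{2}$$

A **linear layer + tent activation (LT)** embedding of exponent $\theta$ has the form

$$\phi(x)=\big[\sigma_1(w_1^\top x)\ \cdots\ \sigma_L(w_L^\top x)\big],\qquad w_l\in[-1/D,1/D]^D,\tag{3}$$

where each $\sigma_l$ is a tent activation of that exponent. As in LP, the activation may vary with the channel.

**Theorem 3.1 (The main result).**

- **(a)** For every $k$ there is a continuous LT layer of width $L=6kND$ for which every continuous set function has a continuous decoder, and every locally Lipschitz set function has a $C^k$ decoder.
- **(b)** There is a Lipschitz set function $f_*$ with the following property. For every $k$, any representation of $f_*$ with $\phi$ continuous and $\rho\in C^k$ has $L\ge kND$. Moreover, if $\phi$ is locally $\theta$-Hölder, then $\theta\le1/k$.
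- **(c)** The least $L$ for which some map $\phi:\mathbb R^D\to\mathbb R^L$, continuous or not, gives every $C^\infty$ set function a $C^\infty$ decoder is exactly $\binom{N+D}{D}-1$.

In (a) one layer serves all targets, while in (b) the layer may be tailored to $f_*$. The order $\Theta(kND)$ therefore holds under either convention. The threshold $1/k$ in (b) is also sharp, since Theorem 4.5 attains every $\theta<1/k$.

**Remark 3.2.** The decoder in (a) is smoother than the target. This is possible because $\Phi$ magnifies small distances so strongly that every Lipschitz function becomes flat on the image of $\Phi$. Whitney (1935) used the same mechanism to build a function that is not constant on a connected set of critical points.

**Comparison with Prior Results.** Part (a) retains the conclusion of Wang et al., exact representation on the whole space, with a different embedding layer. It has the same order of width as the $2ND+1$ results, and it adds differentiability to any prescribed finite order. Part (c) complements Zweig & Bruna. They treat approximation with both maps complex analytic, whereas we treat exact representation over the reals and assume nothing about $\phi$. The upper bound in (c) is Theorem 2.1; our contribution there is the lower bound.

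## 4 Proof Sketch

This section states the steps. Proofs not given here appear in full in Appendices B–D.

1. We draw an LT layer at random and show that it maps sets at distance $s$ to vectors at distance much larger than $s^{1/k}$, for small $s$.
2. We extend $f\circ\Phi^{-1}$ by Whitney's theorem.
3. We prove (b) by counting, and (c) by reducing an arbitrary layer to a smooth one.

### 4.1 Separation

#### 4.1.1 Tents

**Lemma 4.1 (Regularity of LT).** An LT layer of exponent $\theta$ satisfies $\|\phi(x)-\phi(y)\|\le\|x-y\|^\theta$. If the $w_l$ span $\mathbb R^D$, then preimages of bounded sets under $\Phi$ are bounded.

Two scalar sets at distance $h$ can have power sums that differ by only $O(h^N)$. A tent of width comparable to $h$ detects the difference with no loss depending on $h$.

**Lemma 4.2 (Tent Detection).** If $u,u'\in\mathbb R^N$ and $d_\Pi(u,u')\ge2^{1-\nu}$, then for some $j\in\mathbb Z$,

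$$\Big|\sum_i\Lambda(2^\nu u_i-j)-\sum_i\Lambda(2^\nu u_i'-j)\Big|\ge\frac1{2N}.$$

#### 4.1.2 Separation by LT

In a *random* LT layer, all weights $w_l$ and all coefficients $\xi_{\nu,j}$ of all channels are independent and uniform on their ranges. Lemma 4.2 makes a near collision in any one channel unlikely.

**Lemma 4.3 (Anti-concentration).** Let $m\ge0$ and $p\ge1$ be integers, let $r=2^{-m-p}$, and let $d_\Pi(X,Y)\ge2^{-m}$. Each channel of a random LT layer of exponent $\theta$ satisfies

$$\Pr\big(|\Phi_l(X)-\Phi_l(Y)|\le3Nr^\theta\big)\le33N^4D\,(m+p+2)^3\,2^{-p\theta}.$$

A union bound over grids at all scales then controls all pairs of sets at once.

**Theorem 4.4 (Separation).** Let $0<\theta\le1$ and $L>2ND/\theta$, and put

$$\tau=\theta-\frac{2ND}{L},\qquad\gamma=\frac{ND}{L-2ND/\theta}.$$

With probability at least $1-2^{-L}$, a random LT layer of exponent $\theta$ has the following property. For all $R\in\{1,2,4,\dots\}$ and all $X,Y\in[-R,R]^{N\times D}$ with $s=\min\{1,d_\Pi(X,Y)\}>0$,

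$$\|\Phi(X)-\Phi(Y)\|\ge\Big(\frac s4\Big)^{\theta+\gamma}R^{-2\gamma}\Big(\frac{ND}{\tau}\log_2\frac{32R^2}{s}\Big)^{-12\theta/\tau}.\tag{4}$$

For $\theta=3/(5k)$, $L=6kND$ and $R=1$, the right side is at least

$$(s/4)^{39/(40k)}\,\big(4kND\log_2(32/s)\big)^{-27}.$$

The constants in the separation are thus polynomial in $k$, $N$ and $D$.

### 4.2 Smoothness

**Theorem 4.5.** Let $0<\lambda\le1$, $0<\theta<\lambda/k$, and

$$L>ND\Big(\frac2\theta+\frac1{\lambda/k-\theta}\Big).$$

Some LT layer of exponent $\theta$ and width $L$ gives every continuous set function a continuous decoder, and every locally $\lambda$-Hölder set function a $C^k$ decoder.

*Proof.* Random weights span $\mathbb R^D$ almost surely, so we can fix a layer with spanning weights that satisfies (4). The assumption on $L$ gives $\theta+\gamma<\lambda/k$. Choose $\beta$ strictly between these two numbers. By (4), on each bounded set of inputs,

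$$d_\Pi(X,Y)\le C\,\|\Phi(X)-\Phi(Y)\|^{1/\beta}.\tag{5}$$

By Lemma 4.1, the image $\mathcal Z$ of $\Phi$ is closed, and its bounded subsets come from bounded sets of inputs. For a continuous set function $f$, (5) shows that $\rho_0(\Phi(X))=f(X)$ defines a continuous function on $\mathcal Z$. Tietze's theorem extends it to $\mathbb R^L$.

If $f$ is locally $\lambda$-Hölder, then $|\rho_0(z)-\rho_0(z')|\le C'\|z-z'\|^{\lambda/\beta}$ on bounded subsets of $\mathcal Z$. Since $\lambda/\beta>k$, Lemma 2.2 gives a $C^k$ extension. ∎

For $\theta=3\lambda/(5k)$ the condition reads $L>\frac{35}{6}kND/\lambda$. Taking $\lambda=1$ proves Theorem 3.1(a).

### 4.3 Lower Bounds

At accuracy $\varepsilon$, a $C^k$ function of $L$ variables is described by about $\varepsilon^{-L/k}$ numbers. A Lipschitz set function needs about $\varepsilon^{-ND}$. The embedding layer, being a function of only $D$ variables, cannot make up the difference.

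**Theorem 4.6 (Finite Smoothness).** For each $0<\lambda\le1$ there is a $\lambda$-Hölder set function $f_*$ with the following property. If $f_*=\rho\circ\Phi$ with $\phi$ bounded on $[0,1]^D$ and $\rho\in C^k(\mathbb R^L)$, then $L\ge kND/\lambda$. If in addition $\phi$ is $\theta$-Hölder on $[0,1]^D$, then $\theta\le\lambda/k$.

The case $\lambda=1$ is Theorem 3.1(b).

Counting says nothing about the finitely many power sums. For those, we place a substantial part of the range of $\phi$ in a manifold of least dimension. Minimality forces the decoding identity to hold to order $N$ along that manifold. Sard's theorem then produces a smooth layer to which Proposition 2.4 applies.

**Theorem 4.7 (High Smoothness).** Let $N\ge1$ and let $\phi:\mathbb R^D\to\mathbb R^L$ be any map. If every power sum has a $C^k$ decoder, then $L\ge\min\{M,\,k/N\}$.

Letting $k\to\infty$ and using Theorem 2.1 proves Theorem 3.1(c). Exponential width is needed even for one fixed target.

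**Corollary 4.8.** Let $f_\circ(X)=\sum_{i<j}(1+\langle x^{(i)},x^{(j)}\rangle)^{N-1}$. Any representation of $f_\circ$ with an arbitrary $\phi$ and a $C^\infty$ decoder has $L\ge\binom{N-1+D}{D}-1$.

## 5 Extensions

**Hölder Targets.** By Theorems 4.5 and 4.6, the minimal width for locally $\lambda$-Hölder targets and $C^k$ decoders lies between $kND/\lambda$ and $\lceil6kND/\lambda\rceil$. In particular, no continuous layer of finite width gives all continuous set functions a $C^1$ decoder.

**Permutation Equivariance.** The same layer handles maps $f:\mathbb R^{N\times D}\to\mathbb R^N$ with $f(PX)=Pf(X)$, provided the decoder also receives the embedding of the current element.

**Theorem 5.1 (Extension to Equivariance).** For the layer of Theorem 3.1(a) and every locally Lipschitz equivariant $f$, there is $\rho\in C^k(\mathbb R^{2L})$ such that $f(X)_j=\rho(\phi(x^{(j)}),\Phi(X))$ for all $X$ and $j$.

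The proof is in Appendix E.

**Complex Domain.** Identify $\mathbb C^D$ with $\mathbb R^{2D}$ and decode real and imaginary parts separately. For locally Lipschitz targets and decoders that are $C^k$ in the real sense, the minimal real width lies in $[2kND,\,12kND]$.

## 6 Conclusion

For Lipschitz targets, each derivative of the decoder costs $\Theta(ND)$ latent coordinates, provided the embedding layer is allowed to be rough. Exponential width returns if the embedding layer must be smooth, or if the decoder must be $C^\infty$.

**Limitations.** A factor of six remains between (a) and (b). For smooth targets and finite $k$, our bounds $\min\{M,k/N\}$ and $\min\{M,6kND\}$ differ by a factor polynomial in $N$ and $D$. We do not improve the best width for merely continuous decoders. The activations are random infinite series, and we do not bound the size of a network computing $\rho$.

## Appendix A: Other Related Work

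The closest earlier results on decoder regularity are negative. Chen et al. (2022) show that factoring through polynomial generators can make the decoder less regular than the target. Davidson & Dym (2025) show that sums of smooth activations have lower Hölder exponent at least $N$. We use their pairs of sets with matching moments to prove Proposition 2.4.

Lester & Sørensen (2026) show that $O(D\log N\log\log N)$ generic projections determine a set. This reduces the width of LP, which remains subject to Proposition 2.4. Sorted projections give bi-Lipschitz embeddings (see Dym et al., 2025), but they are not of the form (1).

Several of our tools have older sources. Multiscale sums of tents appear in the snowflake embedding of Assouad (1983), and Indyk & Price (2011) use random sketches of multiscale features for transport distances. The scale-by-scale union bound follows Hunt & Kaloshin (1999). Theorem 4.6 adapts the entropy obstruction to smooth superpositions (Vitushkin, 1954; Kolmogorov & Tikhomirov, 1959). The use of a smallest manifold containing a given set goes back to Glaeser (1958).

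## Appendix B: Proofs for the LT Embedding Layer

**Proof of Lemma 4.1.** The inner sum in (2) linearly interpolates values in $[0,1]$ on the grid $2^{-\nu}\mathbb Z$. Its increment between $u$ and $u'$ is therefore at most

$$\min\{1,2^\nu|u-u'|\}\le2^{\nu\theta}|u-u'|^\theta.$$

Since $\sum_\nu\frac1{(\nu+1)(\nu+2)}=1$, we get $|\sigma(u)-\sigma(u')|\le|u-u'|^\theta$. Also $|w_l^\top(x-y)|\le\|x-y\|$, which proves the first claim. All terms of (2) are nonnegative, so $\Phi_l(X)\ge\frac12\max_i|w_l^\top x^{(i)}|^\theta$. This proves the second. ∎

**Proof of Lemma 4.2.** Put $h=2^{-\nu}$ and

$$G(t)=\#\{i:u_i>t\}-\#\{i:u_i'>t\}.$$

Let $g_j$ be the mean of $G$ on $[jh,(j+1)h]$. Only finitely many $g_j$ are nonzero.

Sort both vectors increasingly. Then $|u_i-u_i'|\ge2h$ for some $i$, say with $u_i>u_i'$. On $[u_i',u_i)$ we have $G\ge(N-i+1)-(N-i)=1$. This interval contains a grid cell, so some $g_j\ge1$.

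Let $c_j$ be the difference of sums in the statement. For a compactly supported Lipschitz function $\chi$ we have $\sum_i\chi(u_i)-\sum_i\chi(u_i')=\int\chi'G$. Hence $c_j=g_{j-1}-g_j$, and so $\sum_j|c_j|\ge2$. At each of the $2N$ points at most two tents are nonzero, so at most $4N$ of the $c_j$ are nonzero. One of them has absolute value at least $1/(2N)$. ∎

**Proof of Lemma 4.3.** Let $w$ be the weight of the channel and put $U=d_\Pi(Xw,Yw)$. Every matching between the rows of $X$ and $Y$ contains a pair whose difference $z$ has $\|z\|\ge2^{-m}$. For such a $z$, condition on all coordinates of $w$ except one at which $\|z\|$ is attained. This gives $\Pr(|w^\top z|<u)\le D2^mu$. There are at most $N^2$ pairs, so

$$\Pr(U<u)\le N^2D\,2^mu.\tag{6}$$

Let $\nu_*$ be the least integer $\nu\ge m$ with $U\ge2^{1-\nu}$, or $\infty$ if there is none. By (6),

$$\Pr(\nu_*=\nu)\le4N^2D\,2^{m-\nu},\qquad\Pr(\nu_*>m+p)\le2N^2D\,2^{-p}.$$

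The first bound is trivial when $\nu=m$.

Fix $w$ with $\nu_*=\nu$. The quantity $\Phi_l(X)-\Phi_l(Y)$ is affine in the coefficients $\xi$. By Lemma 4.2, some $\xi_{\nu,j}$ appears in it with a multiplier of absolute value at least $2^{-\nu\theta}/\big(4N(\nu+1)(\nu+2)\big)$. Conditioning on all other coefficients, the event in the lemma has probability at most

$$24N^2(\nu+1)(\nu+2)\,2^{(\nu-m-p)\theta}.$$

Since $2^{m-\nu}2^{(\nu-m)\theta}\le1$, the unconditional probability is at most

$$2N^2D\,2^{-p}+96N^4D\,2^{-p\theta}\sum_{\nu=0}^{m+p}(\nu+1)(\nu+2).$$

The last sum is at most $(m+p+2)^3/3$, which gives the stated bound. ∎

**Proof of Theorem 4.4.** Write $n=ND$. Then $n\ge2$, $n/L<1/2$, $L\ge5$ and $0<\tau<1$.

*Parameters.* For integers $m,b\ge0$ put $t=2^{-m}$, $R=2^b$, and

$$J=m+2b+3,\qquad Z=\frac{nJ}\tau,\qquad p=\Big\lceil\frac1\tau\Big(\frac nL(m+2b)+12\log_2Z\Big)\Big\rceil,\qquad r=2^{-m-p}.$$

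We have $Z\ge6$, $J\le Z/2$, $n\le Z/3$, $1/\tau\le Z/6$ and $\log_2Z\le Z/2$. Hence

$$m+p+2\le\frac Z2+\frac Z6\Big(\frac Z4+6Z\Big)\le\frac32Z^2,$$

and therefore

$$198N^4D\,(m+p+2)^3J\le198\Big(\frac Z3\Big)^4\Big(\frac32Z^2\Big)^3\frac Z2\le Z^{12}.\tag{7}$$

*Union bound.* Consider the pairs $\tilde X,\tilde Y$ with entries in $r\mathbb Z\cap[-R,R]$ such that $\|\tilde X-\tilde Y\|\le4Rt+r$ and $d_\Pi(\tilde X,\tilde Y)\ge t$. Their number is at most

$$(2R/r+1)^n(8Rt/r+3)^n\le\big(30\cdot2^{m+2b+2p}\big)^n.$$

Call $(m,b)$ *bad* if one of these pairs has $\|\Phi(\tilde X)-\Phi(\tilde Y)\|\le3Nr^\theta$. The channels are independent and $30^{n/L}<6$. By Lemma 4.3, the choice of $p$, and (7),

$$\Pr\big((m,b)\text{ is bad}\big)\le\Big[198N^4D\,(m+p+2)^3\,2^{(n/L)(m+2b)-p\tau}\Big]^L\le J^{-L}.$$

Each value of $J$ arises from at most $J$ pairs $(m,b)$. So some $(m,b)$ is bad with probability at most

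$$\sum_{J\ge3}J^{1-L}\le2\cdot3^{1-L}\le2^{-L}.$$

*Arbitrary inputs.* Suppose no $(m,b)$ is bad, and take $X,Y$ as in the theorem, with $R=2^b$. Let $m\ge0$ be least with $d_\Pi(X,Y)\ge2t$. Then $d_\Pi(X,Y)\le4Rt$ and $t\ge s/4$.

Reorder $Y$ so that $\|X-Y\|=d_\Pi(X,Y)$, and round all entries of $X$ and $Y$ to the nearest multiple of $r$. The result is one of the pairs considered above. By Lemma 4.1, rounding changes each pooled vector by at most $Nr^\theta$. Using $N\ge2$ and $\theta n/(\tau L)=\gamma$, we obtain

$$\|\Phi(X)-\Phi(Y)\|\ge Nr^\theta\ge t^{\theta+\gamma}R^{-2\gamma}Z^{-12\theta/\tau}.$$

Finally, $J=\log_2(8R^2/t)\le\log_2(32R^2/s)$, which gives (4). ∎

## Appendix C: Lower Bound for Finite Smoothness

**Proof of Theorem 4.6.** For positive integers $k,L,A,B$ and a rational number $0<s<kND/\lambda$, consider the class of pairs $(\phi,\rho)$ such that:

1. $\|\phi\|\le A$ on $[0,1]^D$;
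2. $\rho\in C^k(\mathbb R^L)$, and its partial derivatives of orders $0,\dots,k$ are bounded by $B$ on $[-NA-2,NA+2]^L$;
3. for each $0<\delta\le1$, the set $\Phi([0,1]^{N\times D})$ is covered by at most $B\delta^{-s}$ sets of diameter at most $\delta$.

Any pair that violates a conclusion of the theorem lies in such a class. If $L<kND/\lambda$, take $s=L$. If $\theta>\lambda/k$, take $s$ between $ND/\theta$ and $kND/\lambda$. Enumerate the classes as $\mathcal C_1,\mathcal C_2,\dots$. We construct $f_*$ so that no class represents it.

*One class.* Fix $\mathcal C_\nu$. Implied constants may depend on this class, but not on the large integer $q\ge2$ chosen below. In the cube $Q_\nu=[4^{-\nu},2\cdot4^{-\nu}]^D$, take a grid $\Gamma$ of $q^D$ points with spacing $h_\nu=4^{-\nu}/q$. Let $\mathcal X_\nu$ be the family of $N$-element subsets of $\Gamma$. Distinct members of $\mathcal X_\nu$ are at distance at least $h_\nu$. Put $\varepsilon=h_\nu^\lambda$ and $\delta=c\,\varepsilon^{1/k}$, with $c>0$ a small constant.

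To each pair in $\mathcal C_\nu$ we assign a record with two parts. The first part lists the values of $\phi$ on $\Gamma$, rounded to multiples of $\varepsilon^2$. It determines vectors $\tilde\Phi(X)$ within $N\varepsilon^2$ of $\Phi(X)$, for all $X\in\mathcal X_\nu$. For large $q$ we have $N\varepsilon^2\le\delta\le1$. By condition 3, these vectors occupy $O(\delta^{-s})$ cells of the grid $\delta\mathbb Z^L$. All these cells lie in the cube of condition 2.

The second part lists, for each occupied cell in lexicographic order, the Taylor polynomial of $\rho$ of degree $k-1$ at the lowest corner of the cell. Its coefficients are rounded to multiples of $\varepsilon^2$.

Evaluating the recorded polynomial at $\tilde\Phi(X)$ gives $\rho(\Phi(X))$ with error $O(\delta^k+\varepsilon^2)$, where the constant is independent of $c$. This error is below $\varepsilon/2$ for small $c$ and large $q$. So if $\rho\circ\Phi=\varepsilon\mathbf 1_{\mathcal A}$ on $\mathcal X_\nu$ for some $\mathcal A\subset\mathcal X_\nu$, the record determines $\mathcal A$.

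Since $N\ge2$ and $\lambda s/k<ND$, the number of bits in a record is

$$O\big((q^D+q^{\lambda s/k})\log q\big)=o(q^{ND}).$$

On the other hand, $|\mathcal X_\nu|=\binom{q^D}{N}$ has order $q^{ND}$. We can therefore fix $q$ and $\mathcal A_\nu\subset\mathcal X_\nu$ such that no pair in $\mathcal C_\nu$ produces $h_\nu^\lambda\mathbf 1_{\mathcal A_\nu}$ on $\mathcal X_\nu$.

*All classes.* Define

$$f_*(X)=\Big(\sup_{\nu\ge1,\ Y\in\mathcal A_\nu}\max\{0,\ h_\nu-d_\Pi(X,Y)\}\Big)^\lambda,$$

where an empty supremum is $0$. The supremum is a $1$-Lipschitz set function, so $f_*$ is $\lambda$-Hölder. The distance from $Q_\nu$ to every other cube is at least $4^{-\nu}/2\ge h_\nu$. Hence $f_*=h_\nu^\lambda\mathbf 1_{\mathcal A_\nu}$ on $\mathcal X_\nu$ for every $\nu$, and no class represents $f_*$. ∎

## Appendix D: Lower Bounds for Smooth Layers and Smooth Decoders

**Proof of Proposition 2.4.** Suppose $L<M$. Then there is $c\ne0$ in $\mathbb R^M$ such that the gradient of $c^\top F$ vanishes at $N\psi(x_0)$. The polynomial $P=c^\top v$ is nonconstant and has degree at most $N$. So for some direction $e$,

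$$P(x_0+ue)=P(x_0)+\kappa u^j+O(u^{j+1}),\qquad\kappa\ne0,\quad1\le j\le N.$$

Let $a_i=i$ for $i\le j$. Let $b_1,\dots,b_j$ be the roots of $\prod_{i\le j}(u-i)-\eta$, which are real for small $\eta>0$. Put $a_i=b_i=0$ for $j<i\le N$. By Newton's identities, $\sum_ia_i^r=\sum_ib_i^r$ for $1\le r<j$, while $\sum_ia_i^j\ne\sum_ib_i^j$.

Let $z_h$ and $z_h'$ be the sums of $\psi$ over the sets $\{x_0+ha_ie\}$ and $\{x_0+hb_ie\}$. Taylor's theorem gives $z_h-z_h'=O(h^j)$ as $h\to0$, and both vectors tend to $N\psi(x_0)$. By the mean value theorem,

$$c^\top F(z_h)-c^\top F(z_h')=o(h^j).$$

By hypothesis, the same difference equals $\kappa h^j\sum_i(a_i^j-b_i^j)+o(h^j)$. This is a contradiction. ∎

**Proof of Theorem 4.7.** If $k<NL$ there is nothing to prove. Otherwise there is a $C^{NL}$ map $F:\mathbb R^L\to\mathbb R^M$ with $F(\Phi(X))=\sum_iv(x^{(i)})$, and we must show that $L\ge M$.

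Let $\pi(z)\in\mathbb R^D$ consist of the degree-one coordinates of $F(Nz)/N$. Then $\pi$ is $C^{NL}$. Applying the identity for $F$ to $N$ copies of $x$ gives $\pi(\phi(x))=x$.

*Step 1: a chart of least dimension.* For $0\le d\le L$ put $k_d=L+d(N-1)$. A *chart of dimension $d$* consists of an open set $U\subset\mathbb R^d$, a $C^{k_d}$ map $g:U\to\mathbb R^L$, and a subset $E\subset U$ such that

$$g(E)\subset\phi(\mathbb R^D)\qquad\text{and}\qquad\pi(g(E))\text{ has positive outer Lebesgue measure}.$$

The identity map with $E=\phi(\mathbb R^D)$ is a chart of dimension $L$. There is no chart of dimension $0$, because a point is null. Fix a chart of least dimension $d\ge1$, and note that $k_d\ge\max\{d,N\}$.

Remove from $E$ every open rational box $V$ for which $\pi(g(E\cap V))$ is null. The removed part has null image, so we still have a chart. Now $\pi(g(E\cap V))$ is non-null for every neighborhood $V$ of every point of $E$.

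*Step 2: the identity holds to order $N$.* The $C^{k_d}$ map

$$G(u_1,\dots,u_N)=F\Big(\sum_ig(u_i)\Big)-\sum_iv\big(\pi(g(u_i))\big)$$

vanishes on $E^N$. Indeed, if $g(u_i)=\phi(x^{(i)})$, then $\pi(g(u_i))=x^{(i)}$. We claim that all partial derivatives of $G$ of order at most $N$ also vanish on $E^N$.

Suppose not, and consider the lowest order at which this fails. Then some component of $G$ has a partial derivative $H$, of order between $0$ and $N-1$, with two properties. It vanishes on $E^N$, and its gradient in some block $u_i$ is nonzero at a point $u^*\in E^N$.

Freeze the other blocks at their values in $u^*$. This gives a function on $U$ of class $C^{k_d-(N-1)}=C^{k_{d-1}}$ that vanishes on $E$ and has nonzero gradient at $u_i^*$. Since $k_{d-1}\ge1$, the implicit function theorem applies. In a neighborhood $V$ of $u_i^*$, the zero set is the image of a $C^{k_{d-1}}$ map $\iota$ defined on an open subset of $\mathbb R^{d-1}$.

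This zero set contains $E\cap V$. Hence $g\circ\iota$, with the subset $\iota^{-1}(E)$, is a chart of dimension $d-1$. This contradicts minimality and proves the claim.

*Step 3: a smooth layer.* Since $k_d\ge d$, Lemma 2.3 applies to $\pi\circ g$. The set $\pi(g(E))$ is non-null, so $\pi\circ g$ has surjective derivative at some $u_0\in E$. Near $x_0=\pi(g(u_0))$ it therefore has a $C^N$ right inverse $S$ with $S(x_0)=u_0$.

Put $\psi=g\circ S$. By Step 2 and Taylor's theorem at $(u_0,\dots,u_0)$,

$$F\Big(\sum_i\psi(x^{(i)})\Big)-\sum_iv(x^{(i)})=G\big(S(x^{(1)}),\dots,S(x^{(N)})\big)=o\big(\max_i\|x^{(i)}-x_0\|^N\big).$$

Proposition 2.4 now gives $L\ge M$. ∎

**Proof of Corollary 4.8.** Let $z=\sum_{i<N}\phi(x^{(i)})$. For every $y\in\mathbb R^D$,

$$\rho(z+\phi(y))-\rho(z+\phi(0))=\sum_{i<N}\Big[(1+\langle x^{(i)},y\rangle)^{N-1}-1\Big].$$

We have $(1+\langle x,y\rangle)^{N-1}-1=\sum_{1\le|\alpha|\le N-1}c_\alpha y^\alpha x^\alpha$, with all $c_\alpha>0$. The functions $y^\alpha$ are linearly independent. So, as $y$ varies, the span of these polynomials in $x$ contains every monomial of degree $1,\dots,N-1$. Hence every power sum for sets of size $N-1$ has a $C^\infty$ decoder. Apply Theorem 4.7 with $N-1$ in place of $N$, and let $k\to\infty$. ∎

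## Appendix E: Extension to Permutation Equivariance

**Proof of Theorem 5.1.** By equivariance it suffices to treat $j=1$. Put $T(X)=(\phi(x^{(1)}),\Phi(X))$. By Lemma 4.1, $T$ has closed image, and preimages of bounded sets under $T$ are bounded.

Take an optimal matching between the rows of $X$ and $Y$. If it pairs $x^{(1)}$ with $y^{(j)}$ for some $j\ne1$, and $x^{(i)}$ with $y^{(1)}$, exchange these two partners. By the triangle inequality, we can thus reorder rows $2,\dots,N$ of $Y$ so that

$$\|X-Y\|\le2d_\Pi(X,Y)+\|x^{(1)}-y^{(1)}\|.$$

This reordering changes neither $f(Y)_1$ nor $T(Y)$.

Apply (5) to $X$ and $Y$, and also to the sets consisting of $N$ copies of $x^{(1)}$ and of $y^{(1)}$. On bounded sets of inputs this gives

$$|f(X)_1-f(Y)_1|\le C\,\|T(X)-T(Y)\|^{1/\beta},\qquad1/\beta>k.$$

So $T(X)\mapsto f(X)_1$ is well defined on the image of $T$, and Lemma 2.2 extends it to a $C^k$ function on $\mathbb R^{2L}$. ∎
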